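# Locating a Semi-Obnoxious Facility under a Random Tilt – The Volume of the Dual Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weber problem in $\mathbb R^n$ with $M$ attraction and repulsion points can have of the order of $M^n$ local minimizers. We add a linear term (a tilt) to its objective and integrate the number of local minimizers over all tilts. For arbitrary mixed gauges the result is at most the volume of the domain of the conjugate attraction function. For polyhedral attraction gauges and generically placed repulsion points it equals this volume, which is the volume covered by the dual grid. For a common gauge and a ratio $\rho<1$ of total repulsion to total attraction, the mean over all tilts with finite optimal value is therefore at most $(1-\rho)^{-n}$, whatever $M$ is. Global optimization is governed by the square root of this number. For fixed $n$, a primal-dual outer approximation algorithm certifies a global $\varepsilon$-minimizer after $O((1-\rho)^{-n/2}\log(1/\varepsilon))$ evaluations on average, with $\varepsilon$ relative to the initial gap. For $n\ge2$ this order is optimal among certificates made of subgradient cuts. For a fixed polyhedral gauge in the plane, fixed $\rho$ and integer data bounded by $L$, an exact solution takes $O(M\log^2(ML))$ arithmetic operations on average.

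*Keywords:* Locational analysis, obnoxious facilities, D.C. optimization, conjugate duality, Monge–Ampère measure, smoothed analysis

## 1. Introduction

An airport or a waste treatment plant should be near its users and far from those it disturbs. The simplest model of this conflict minimizes a weighted sum $g$ of distances to attraction points minus a weighted sum $h$ of distances to repulsion points [2, 4, 12]. The objective is a difference of convex (D.C.) functions and may have many local minimizers.

For polyhedral gauges, Wagner, Martínez-Legaz and Tammer [19] studied this problem through the duality of Toland [18] and Singer [16]. They matched the primal grid points with the cells of a dual grid that subdivides the polytope $K=\operatorname{dom}g^*$. Their algorithm solves one linear program for each vertex of a second dual grid, which belongs to $h$. These results use the incidences of the cells. But the cells also have sizes, which add up to $\operatorname{vol}K$ however many facilities there are. We ask: *what does the volume of the dual grid say about the location problem?*

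It measures how non-convex the problem is on average. Subtract a linear function $\langle c,\cdot\rangle$ from the objective, and let $C$ be the set of tilts $c$ with finite optimal value. We prove the following.

- The number $N(c)$ of local minimizers satisfies $\int N(c)\,dc\le\operatorname{vol}K$. Equality holds for polyhedral attraction gauges and generic repulsion points (Theorem 4.1).
- The number of iterations of an outer approximation algorithm with accuracy $\varepsilon$ has root mean square $O\big(\sqrt{\operatorname{vol}K/\operatorname{vol}C}\,\log(1/\varepsilon)\big)$ over $C$. Here $n$ is fixed, $\operatorname{vol}C>0$, and $\varepsilon$ is relative to the initial gap (Theorem 5.2). No smoothness, polyhedrality or growth condition at the minimizer is needed.
- For $n\ge2$, no certificate made of subgradient cuts achieves a better order, and a single tilt can require of the order of $\varepsilon^{-n/2}$ cuts (Theorem 5.6).

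By duality, analogous upper bounds hold on a bounded feasible region when the repulsion points undergo one common random translation. The iteration bounds count evaluations of $g$ and $h$. Bounds on arithmetic operations are given for polyhedral gauges with integer data.

Chen, Hansen, Jaumard and Tuy [2] applied outer approximation to the Euclidean problem, and Löhne and Wagner [11] solve D.C. programs with a polyhedral component by vertex enumeration. The closest complexity results we know of are negative powers of $\varepsilon$. Pirani and Ulus [14] obtain the rate $O(k^{-1/n})$ for approximating $g$ by $k$ cuts. Pirani [13] bounds the number of cuts by $O(\varepsilon^{-n/2})$ for smooth $g$, by showing that the iterates are separated. We also use a separation argument, but in a local geometry that allows $g$ to be nonsmooth.

Averaging over perturbations is the idea of smoothed analysis [17], which Kelner and Nikolova [9] applied to low-rank quasi-concave minimization over polytopes. Our count of local minimizers adapts Alexandrov's contact set argument (see [6]). The combination of Macbeath-type regions with the volume product comes from polytope approximation (see [1]).

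Section 2 describes the model and Section 3 collects the tools. Local minimizers are counted in Section 4. Section 5 contains the algorithm, its analysis and the lower bounds.

## 2. The Model

Let $B$ be a convex body with $0\in\operatorname{int}B$ and polar $B^*$. Its gauge $\gamma_B$ is the support function $\sigma_{B^*}$. Given attraction points $\overline a^m$, repulsion points $\underline a^m$, positive weights and such bodies, not necessarily polyhedral, put

$$g(x):=\sum_{m=1}^{\overline M}\overline w_m\gamma_{\overline B_m}(x-\overline a^m),\qquad h(x):=\sum_{m=1}^{\underline M}\underline w_m\gamma_{\underline B_m}(x-\underline a^m).$$

We write $f:=g-h$ and $M:=\overline M+\underline M$, with $\overline M,\underline M\geq 1$. The *tilted problem* is

$$\alpha(c):=\inf_{x\in\mathbb R^n}f_c(x),\qquad f_c(x):=f(x)-\langle c,x\rangle. \tag{P$_c$}$$

A tilt describes a constant force, such as a slope of the terrain. Up to an additive constant, a small tilt amounts to translating one dual ball, so it does not leave the class of mixed gauge problems.

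Let $K:=\sum_m\overline w_m\overline B_m^*$ and $H:=\sum_m\underline w_m\underline B_m^*$. The inequalities $\gamma(x)-\gamma(a)\le\gamma(x-a)\le\gamma(x)+\gamma(-a)$ give the following property.

> **(A)** The functions $g,h:\mathbb R^n\to\mathbb R$ are convex, $K$ and $H$ are convex bodies, and there are numbers $\overline r,\underline r,\Gamma$ such that $g_0:=\sigma_K-\overline r$ and $h_0:=\sigma_H+\underline r$ satisfy
> $$g_0\le g,\qquad h\le h_0,\qquad (g-g_0)+(h_0-h)\le\Gamma .$$

Indeed, take $\overline r=\sum_m\overline w_m\gamma_{\overline B_m}(\overline a^m)$ and $\underline r=\sum_m\underline w_m\gamma_{\underline B_m}(-\underline a^m)$, and let $\Gamma$ be the sum of $w(\gamma(a)+\gamma(-a))$ over all facilities. Theorems 4.1 and 5.2 use only (A).

By (A), $\operatorname{dom}g^*=K$ and $g^*$ is bounded on $K$. Write $A\ominus P:=\{c\mid c+P\subseteq A\}$. As in [19, Theorem 4.2], $\alpha(c)$ is finite if and only if

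$$c\in C:=K\ominus H,$$

because $f-(\sigma_K-\sigma_H)$ is bounded. For $c\in\operatorname{int}C$ the function $g_0-h_0-\langle c,\cdot\rangle$ is coercive. If all gauges coincide and $\rho:=\sum\underline w_m/\sum\overline w_m<1$, then

$$C=(1-\rho)K,\qquad \operatorname{vol}K/\operatorname{vol}C=(1-\rho)^{-n}. \tag{1}$$

## 3. Preliminaries

We write $\mathbb I_A$ for the indicator function in the sense of convex analysis and $\mathbb B(x,r)$ for a closed Euclidean ball. Counting functions are always estimated by measurable majorants, so their integrals may be read as upper integrals.

### 3.1. Approximate Subdifferentials

For a continuous function $u:\mathbb R^n\to\mathbb R$, not necessarily convex, put

$$\ell_u(x,y):=u(x)+u^*(y)-\langle x,y\rangle\in[0,+\infty],\qquad \partial_su(x):=\{y\mid \ell_u(x,y)\le s\}.$$

Thus $c\in\partial_sf(x)$ means that $x$ is an $s$-minimizer of (P$_c$). For $s>0$ the set $\partial_sg(x)\subseteq K$ is a convex body. The next statement is standard; see [8].

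**Lemma 3.1.** *Let $\tilde h$ be a finite convex function. If $x$ is an $s$-minimizer of $g-\tilde h-\langle c,\cdot\rangle$, then $c+\partial\tilde h(x)\subseteq\partial_sg(x)$. If $x$ is a local minimizer, then $c+\partial\tilde h(x)\subseteq\partial g(x)$.*

**Proof.** For $p\in\partial\tilde h(x)$ we obtain $g(z)\ge g(x)+\langle c+p,z-x\rangle-s$ for all $z$. In the second case this holds with $s=0$ near $x$, and hence everywhere by convexity. □

### 3.2. Volumes

The Monge–Ampère measure of a convex function $u$ on an open convex set is $\mu_u(E):=\operatorname{vol}\bigcup_{x\in E}\partial u(x)$. It is a Borel measure, and

$$\mu_{u+v}\ge\mu_u+\mu_v \tag{2}$$

for convex $u,v$ [6, Chapter 2]. We have $\mu_g(\mathbb R^n)=\operatorname{vol}K$.

If $g$ is polyhedral, its primal grid points form the finite set $\overline{\mathcal I}=\{x\mid\dim\partial g(x)=n\}$, cf. [19, Theorem 4.13]. The dual cells $\partial g(x)$, $x\in\overline{\mathcal I}$, tile $K$, and $\mu_g$ is concentrated on $\overline{\mathcal I}$.

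Every convex body $D$ satisfies $\operatorname{vol}(D-D)\le4^n\operatorname{vol}D$ [15]. Every origin-symmetric convex body $E$ satisfies $\operatorname{vol}E\cdot\operatorname{vol}E^*\ge\pi^n/n!$ [10]. Hence

$$\operatorname{vol}D\cdot\operatorname{vol}(D-D)^*\ge\frac{\pi^n}{4^nn!}. \tag{3}$$

The width of $D$ in direction $v$ is $\operatorname{wd}(D,v):=\sigma_{D-D}(v)$.

### 3.3. An Integral Inequality for Conjugate Functions

Inequality (4) below is a form of the integrated maximum principle for the heat equation [7, Chapter 12]. It is dual to a known lower bound for the entropic transport cost, cf. [3]. We include a proof of the version we need.

**Proposition 3.2.** *Let $u:\mathbb R^n\to\mathbb R$ be continuous, $s>0$ and $\kappa(s):=(4\pi es/n)^n$. Every measurable $\varphi\ge0$ satisfies*

$$\int\Big(\int_{\{x\,\mid\, y\in\partial_su(x)\}}\varphi(x)\,dx\Big)^2dy\le\kappa(s)\int\varphi^2,\qquad \int\Big(\int_{\partial_su(x)}\varphi(y)\,dy\Big)^2dx\le\kappa(s)\int\varphi^2 .$$

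**Proof.** We first show that

$$\int\Big(\int e^{-\ell_u(x,y)}\varphi(x)\,dx\Big)^2dy\le(2\pi)^n\int\varphi^2. \tag{4}$$

Let $\xi:=u-\frac12|\cdot|^2$. By approximation and Fatou's lemma we may assume that $\varphi=v_0e^{\xi}$, where $v_0\geq0$ is smooth with compact support $S\neq\emptyset$. Let $v_t$ solve $\partial_tv=\frac12\Delta v$ with initial value $v_0$. For $j\in\mathbb N$ put

$$\xi_0(z):=\min_{x\in S}\{\xi(x)+j|z-x|\},\qquad \xi_t(z):=\min_{z'}\Big\{\xi_0(z')+\frac{|z-z'|^2}{2t}\Big\}.$$

The function $(t,z)\mapsto\xi_t(z)$ is Lipschitz and satisfies $\partial_t\xi_t+\frac12|\nabla\xi_t|^2=0$ almost everywhere [5, Section 3.3]. Moreover, $v_t$ and its derivatives have Gaussian decay, uniformly for $t\le1$. Integration by parts therefore gives, for almost every $t\le1$,

$$\frac d{dt}\int v_t^2e^{2\xi_t}=\int\big(v_t\Delta v_t-v_t^2|\nabla\xi_t|^2\big)e^{2\xi_t}=-\int|\nabla v_t+v_t\nabla\xi_t|^2e^{2\xi_t}\le0 .$$

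Since $\xi_0\le\xi$ on $S$, it follows that $\int v_1^2e^{2\xi_1}\le\int\varphi^2$.

If $j\ge\max_{x\in S}|y-x|$, then

$$\xi_1(y)=\min_{x\in S}\{\xi(x)+\tfrac12|y-x|^2\}\ge\tfrac12|y|^2-u^*(y).$$

Inserting the heat kernel, we obtain $v_1(y)e^{\xi_1(y)}\ge(2\pi)^{-n/2}\int e^{-\ell_u(x,y)}\varphi(x)\,dx$. Letting $j\to\infty$ proves (4).

Applying (4) to $u/\tau$ replaces $\ell_u$ by $\ell_u/\tau$ and $(2\pi)^n$ by $(2\pi\tau)^n$. For $\tau=2s/n$ we have $e^{n/2}e^{-\ell_u/\tau}\ge1$ wherever $\ell_u\le s$. This gives the first assertion. The second is the same bound for the adjoint operator. □

## 4. Counting Local Minimizers

### 4.1. The Volume of the Dual Grid

Let $N(c)\in\{0,1,\dots,\infty\}$ be the number of local minimizers of $f_c$.

**Theorem 4.1 (Volume Identity).** *Assume (A).*

*(i) We have $\int_{\mathbb R^n}N(c)\,dc\le\operatorname{vol}K$.*

*(ii) If $g$ is polyhedral, then*

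$$\int_{\mathbb R^n}N(c)\,dc=\sum_{x\in\overline{\mathcal I}}\operatorname{vol}\big(\partial g(x)\ominus\partial h(x)\big).$$

*In particular, equality holds in (i) if $h$ is differentiable at every point of $\overline{\mathcal I}$.*

For the location problem, the last condition holds for almost all positions of the repulsion points. The integral then depends neither on these points nor on their number, weights or gauges.

**Proof.** (i) For an open set $X$, let $N_X(c)$ count the local minimizers in $X$. We show that $\int N_X\le\mu_g(X)$.

Partition $\mathbb R^n$ into half-open dyadic cubes $Q$ of side $2^{-j}$. Let $Q'$ be the open cube concentric with $Q$ and three times as large, and let $f_Q$ be the convex envelope of $f$ on $Q'$. Put

$$E_Q:=\{x\in Q\cap X\mid f_Q(x)=f(x)\}.$$

The convex function $f_Q+h$ lies below $g$ on $Q'$ and agrees with it on $E_Q$. So $\partial(f_Q+h)(x)\subseteq\partial g(x)$ for $x\in E_Q$, and (2) gives

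$$\sum_Q\mu_{f_Q}(E_Q)\le\sum_Q\mu_{f_Q+h}(E_Q)\le\sum_Q\mu_g(E_Q)\le\mu_g(X).$$

The left-hand side is the integral of $N_j(c):=\#\{Q\mid c\in\partial f_Q(E_Q)\}$.

Take finitely many local minimizers of $f_c$ in $X$. For large $j$ they lie in different cubes $Q$, and each minimizes $f_c$ over its $Q'$. Such a point $x$ belongs to $E_Q$ and satisfies $c\in\partial f_Q(x)$. Thus $N_X\le\liminf_jN_j$, and Fatou's lemma completes the argument.

(ii) Take $X=\mathbb R^n\setminus\overline{\mathcal I}$, so that $\mu_g(X)=0$. Then for almost every $c$ all local minimizers are grid points.

Let $x\in\overline{\mathcal I}$. By Lemma 3.1, it can be a local minimizer only for $c$ in the convex set $\partial g(x)\ominus\partial h(x)$. For $c$ in the interior of this set, the directional derivative $\sigma_{\partial g(x)}-\sigma_{c+\partial h(x)}$ of the Lipschitz function $f_c$ at $x$ is positive on the unit sphere. So $x$ is a strict local minimizer. This proves the formula. If $\partial h(x)$ is a point, the set in question is a translate of the dual cell $\partial g(x)$. □

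**Corollary 4.2.** *For a common gauge and weight ratio $\rho\in(0,1)$, the mean of $N$ over $C$ is at most $(1-\rho)^{-n}$. For every polyhedral gauge and every such $\rho$, this number is the supremum of the mean over all instances.*

**Proof.** The bound follows from Theorem 4.1 and (1).

Let $\gamma$ be polyhedral, with a dual ball $K$ that has $q$ vertices. Choose $v$ orthogonal to no difference of two distinct vertices, and put

$$g(x):=\frac1r\sum_{m=1}^r\gamma(x-mv),\qquad h(x):=\rho\,g(x-z).$$

Here $z$ is small and generic, so that $y_x:=\nabla g(x-z)$ exists and belongs to $\partial g(x)$ for each $x\in\overline{\mathcal I}$.

If $\gamma$ is not differentiable at $x-mv$, then $\langle p-p',x-mv\rangle=0$ for two distinct vertices $p,p'$. For given $x,p,p'$ this happens for at most one $m$. Hence every dual cell has diameter at most $d_r:=q^2\operatorname{diam}(K)/r$.

For $y\in\operatorname{int}\partial g(x)$, the grid point $x$ is a local minimizer at the tilt

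$$c=y-\rho y_x=(1-\rho)\Big(y+\frac{\rho}{1-\rho}(y-y_x)\Big).$$

This tilt lies in $C$ if $y$ has distance at least $\rho d_r/(1-\rho)$ from $\operatorname{bd}K$. Thus $\int_CN\to\operatorname{vol}K$ as $r\to\infty$. □

**Example 4.3.** No such bound holds for an individual tilt. Use the Manhattan norm and the points $m(1,\dots,1)$, $m=0,\dots,2r$, with unit weights. Let the even ones attract and the odd ones repel. Then $f$ is a sum of $n$ zigzag functions of one variable, and $N(0)=(r+1)^n$. This remains true if the same large weight is added to both end points, which makes $\rho$ arbitrarily small.

### 4.2. Translating the Repulsion Points

A tilt of the Toland–Singer dual problem is a translation of the repulsion points. Let $\Omega$ and $T$ be convex bodies. For $t\in T$ consider

$$\min_{x\in\Omega}\{g(x)-h(x-t)\}. \tag{Q$_t$}$$

Put $\hat g:=(h+\mathbb I_{\Omega-T})^*$ and $\hat h:=(g+\mathbb I_\Omega)^*$. This pair satisfies (A) with the bodies $\Omega-T$ and $\Omega$. Its constant $\hat\Gamma$ is the oscillation of $h$ on $\Omega-T$ plus that of $g$ on $\Omega$. The dual objective

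$$\Psi_t(y):=\hat g(y)-\hat h(y)+\langle t,y\rangle$$

has the form (P$_c$) with $c=-t\in(\Omega-T)\ominus\Omega$. The Fenchel–Young inequality gives, for $x\in\Omega$,

$$\Psi_t(y)\ge g(x)-h(x-t)\ \text{ if }x\in\partial\hat h(y),\qquad \Psi_t(y)\le g(x)-h(x-t)\ \text{ if }y\in\partial h(x-t). \tag{5}$$

In particular, the optimal values agree.

**Theorem 4.4.** *For arbitrary weights and gauges, the number $\tilde N(t)$ of strict local minimizers of (Q$_t$) satisfies*

$$\int_T\tilde N(t)\,dt\le\operatorname{vol}(\Omega-T).$$

**Proof.** Let $x$ be a strict local minimizer and $y\in\partial h(x-t)$. Then $x$ is a strict local minimizer of the convex function $g-\langle y,\cdot\rangle$ on $\Omega$, so $\partial\hat h(y)=\{x\}$. Hence different points $x$ give different points $y$.

If $y'$ is close to $y$, then every $x'\in\partial\hat h(y')$ is close to $x$. By (5),

$$\Psi_t(y')\ge g(x')-h(x'-t)\ge g(x)-h(x-t)\ge\Psi_t(y).$$

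Thus $y$ is a local minimizer of $\Psi_t$. Now apply Theorem 4.1(i) to $(\hat g,\hat h)$. □

## 5. An Algorithm for the Tilted Location Problem

The following method approximates both $g$ and $h^*$ from below, starting from the functions $g_0$ and $h_0$ in (A).

**Algorithm 5.1.**

*Input:* $c\in\operatorname{int}C$ and $\varepsilon\ge0$. Set $k:=0$.

*Output:* A global $\varepsilon$-minimizer of (P$_c$).

1. Determine a minimizer $x^k$ of $g_k-h_k-\langle c,\cdot\rangle$.
2. Compute $g(x^k)$, $h(x^k)$, some $y^k\in\partial g(x^k)$ and the gap $\delta_k:=(g-g_k)(x^k)+(h_k-h)(x^k)$. If $\delta_k\le\varepsilon$, return $x^k$ and `STOP`.
3. Define $g_{k+1}$ and $h_{k+1}$ by
$$g_{k+1}:=\max\{g_k,\ g(x^k)+\langle y^k,\cdot-x^k\rangle\},\qquad h_{k+1}^*:=\max\{h_k^*,\ \langle x^k,\cdot\rangle-h(x^k)\}.$$
Increase $k$ and go to 1.

The *one-sided variant* uses $h$ in place of every $h_k$. It is the classical outer approximation scheme, cf. [2, 14].

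In both variants $g_0\le g_k\le g$, $h\le h_k\le h_0$, and $h_k(x^j)=h(x^j)$ for $j<k$. So the minimum $\beta_k$ in step 1 exists, and

$$\beta_k\le\alpha(c)\le f_c(x^k)=\beta_k+\delta_k,\qquad 0\le\delta_k\le\Gamma. \tag{6}$$

Step 1 is a non-convex problem. In the two-sided variant it involves only $c$, $g_0$, $h_0$ and the data of the $k$ previous iterates.

### 5.1. The Number of Iterations

**Theorem 5.2.** *Assume (A), let $0<\varepsilon<\Gamma$ and put $A_n:=e\sqrt n\,224^n$. There is a Borel function $\mathcal N_\varepsilon\geq0$ with*

$$\Big(\int_C\mathcal N_\varepsilon(c)^2\,dc\Big)^{1/2}\le A_n\sqrt{\operatorname{vol}K}\ \Big\lceil\log_2\frac\Gamma\varepsilon\Big\rceil$$

*such that, for every $c\in\operatorname{int}C$, every run of either variant stops after at most $1+\mathcal N_\varepsilon(c)$ iterations.*

*In particular, let $c$ be uniformly distributed on a Borel set $T\subseteq C$ of positive volume. Then the mean and the root mean square of the number of iterations are at most*

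$$1+A_n\sqrt{\frac{\operatorname{vol}K}{\operatorname{vol}T}}\ \Big\lceil\log_2\frac\Gamma\varepsilon\Big\rceil .$$

For a common gauge and $T=C$, the square root equals $(1-\rho)^{-n/2}$. For a small perturbation $T=c^0+\eta K\subseteq C$ of any given tilt $c^0$, it equals $\eta^{-n/2}$.

In preparation for the proof, fix $s>0$ and put $s':=7s/6$ and

$$D(x):=\partial_sg(x),\qquad V(x):=\{x+v\mid\operatorname{wd}(D(x),v)\le s/12\}=x+\tfrac s{12}\big(D(x)-D(x)\big)^*.$$

**Lemma 5.3.** *Let $z\in V(x)$. Then:*

*(a) $D(x)\subseteq\partial_{s'}g(z)$;*

*(b) $\operatorname{wd}(\partial_{s'}g(z),\cdot)\le\frac{14}{11}\operatorname{wd}(D(x),\cdot)$;*

*(c) if $x$ is an $s$-minimizer of (P$_c$), then $z$ is an $s'$-minimizer.*

**Proof.** Write $\ell=\ell_g$ and $v=z-x$, and fix $\bar y\in\partial g(x)$. The function $\ell(x,\cdot)$ is convex and vanishes at $\bar y$. Therefore

$$\partial_{\lambda s}g(x)\subseteq\bar y+\lambda(D(x)-\bar y)\qquad(\lambda\ge1). \tag{7}$$

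Consequently $|\langle y-\bar y,v\rangle|\le\frac1{12}\max\{s,\ell(x,y)\}$ for all $y\in K$. It follows that

$$b:=g(z)-g(x)-\langle\bar y,v\rangle=\sup_{y\in K}\{\langle y-\bar y,v\rangle-\ell(x,y)\}\in[0,s/12].$$

Moreover, $\ell(z,y)=\ell(x,y)+b-\langle y-\bar y,v\rangle$, which gives (a).

If $\ell(z,y)\le s'$ and $\ell(x,y)>s$, the same identity gives $\frac{11}{12}\ell(x,y)\le s'$. Thus $\partial_{s'}g(z)\subseteq\partial_{14s/11}\,g(x)$, and (b) follows from (7).

For (c), take $p\in\partial h(x)$. Then $c+p\in D(x)$ by Lemma 3.1, and

$$f_c(z)-f_c(x)\le b+\langle\bar y-c-p,v\rangle\le s/6. \qquad\square$$

**Lemma 5.4.** *If $j<k$ and $\delta_j,\delta_k\in(s/2,s]$, then $V(x^j)\cap V(x^k)=\emptyset$.*

**Proof.** Take $p\in\partial h(x^j)$ and $q\in\partial h_k(x^k)$. By (6), $x^j$ is an $s$-minimizer of $f_c$. The function $g-h_k-\langle c,\cdot\rangle$ is bounded below by $\beta_k$ and is at most $\beta_k+s$ at $x^k$. Lemma 3.1 therefore gives $c+p\in D(x^j)$ and $c+q\in D(x^k)$.

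Let $v:=x^k-x^j$. Since $g_k$ dominates the cut at $x^j$ and $h_k(x^j)=h(x^j)$, we have

$$(g-g_k)(x^k)\le\langle y^k-y^j,v\rangle,\qquad (h_k-h)(x^k)\le\langle q-p,v\rangle .$$

Suppose that $z\in V(x^j)\cap V(x^k)$, and let $E:=\partial_{s'}g(z)$. By Lemma 5.3(a), $E$ contains $y^j$, $y^k$, $c+p$ and $c+q$. Hence $\delta_k\le2\operatorname{wd}(E,v)$. By Lemma 5.3(b),

$$\operatorname{wd}(E,v)\le\operatorname{wd}(E,z-x^j)+\operatorname{wd}(E,z-x^k)\le2\cdot\frac{14}{11}\cdot\frac s{12}.$$

So $\delta_k\le14s/33<s/2$, a contradiction. □

**Proof of Theorem 5.2.** Put

$$\varphi_s(z):=\operatorname{vol}\partial_{s'}g(z),\qquad \Phi_s(c):=\int_{\{z\,\mid\, c\in\partial_{s'}f(z)\}}\varphi_s(z)\,dz .$$

We use Proposition 3.2 twice. Its second inequality, for $u=g$ and the characteristic function of $K$, gives $\int\varphi_s^2\le\kappa(s')\operatorname{vol}K$. Its first inequality, for the non-convex function $u=f$, then gives

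$$\|\Phi_s\|_{L^2}\le\kappa(s')\sqrt{\operatorname{vol}K}. \tag{8}$$

Consider the iterations of a run with $\delta_k\in(s/2,s]$. Their regions $V(x^k)$ are pairwise disjoint by Lemma 5.4. By (6) and Lemma 5.3(c), they lie in the domain of integration of $\Phi_s(c)$. By Lemma 5.3(a) and (3), each contributes at least

$$\operatorname{vol}V(x^k)\cdot\operatorname{vol}D(x^k)\ge\frac1{n!}\Big(\frac{\pi s}{48}\Big)^n .$$

So there are at most $\nu_s(c):=n!\,(48/(\pi s))^n\,\Phi_s(c)$ such iterations. From (8) and $n!\le e\sqrt n\,(n/e)^n$ we obtain

$$\|\nu_s\|_{L^2}\le n!\Big(\frac{224\,e}{n}\Big)^n\sqrt{\operatorname{vol}K}\le A_n\sqrt{\operatorname{vol}K},$$

independently of $s$.

Every iteration but the last has $\varepsilon<\delta_k\le\Gamma$. Let $\mathcal N_\varepsilon$ be the sum of the functions $\nu_s$ over $s=2^i\varepsilon$, $i=1,\dots,\lceil\log_2(\Gamma/\varepsilon)\rceil$. The assertions follow from Minkowski's inequality. □

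**Corollary 5.5.** *Let $t$ be uniformly distributed on the convex body $T$, and let $0<\varepsilon<\hat\Gamma$. Applied to $(\hat g,\hat h)$ with $c=-t$, Algorithm 5.1 yields a global $\varepsilon$-minimizer of (Q$_t$). The root mean square of the number of iterations is at most*

$$1+A_n\sqrt{\frac{\operatorname{vol}(\Omega-T)}{\operatorname{vol}T}}\ \Big\lceil\log_2\frac{\hat\Gamma}\varepsilon\Big\rceil .$$

**Proof.** Theorem 5.2 bounds the number of iterations. If $y$ is the output, then every $x\in\partial\hat h(y)$ is an $\varepsilon$-minimizer by (5). □

When the gauges, $\Omega$ and $T$ are polyhedral, step 2 consists of two linear programs. The mean number of these programs depends on the facilities only through $\log(\hat\Gamma/\varepsilon)$. By comparison, [19, Algorithm 5.1] for the unconstrained problem solves one for each dual grid point.

### 5.2. Lower Bounds

Let $X$ be a finite set of points, each with a subgradient of $g$. Let $g_X$ be the maximum of $g_0$ and the corresponding cuts. We call $X$ an *$\varepsilon$-certificate* if

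$$\min_Xf_c\le\varepsilon+\inf\{g_X-h-\langle c,\cdot\rangle\}.$$

On termination, the iterates of Algorithm 5.1 form one. The same holds for any deterministic method that guarantees an $\varepsilon$-minimizer while knowing about $g$ only (A) and the values and subgradients it has queried, its output point included. The reason is that $g_X$ is consistent with everything such a method knows. Every $\varepsilon$-certificate satisfies

$$g-g_X\le f_c-\alpha(c)+\varepsilon. \tag{9}$$

**Theorem 5.6.** *For $n\ge2$ there are $b>0$ and $\rho_0<1$, depending only on $n$, with the following properties.*

*(i) For each $\rho\in[\rho_0,1)$ there are a Euclidean instance with weight ratio $\rho$ and a set $T\subseteq C$ with $\operatorname{vol}T\ge b\operatorname{vol}C$ such that, for $c\in T$ and $0<\varepsilon\le(1-\rho)^2$, every $\varepsilon$-certificate has at least $b(1-\rho)^{-n/2}\log(1/\varepsilon)$ points.*

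*(ii) There is an instance with mixed gauges and $0\in\operatorname{int}C$ such that, for $c=0$ and small $\varepsilon$, every $\varepsilon$-certificate has at least $b\,\varepsilon^{-n/2}$ points.*

In both cases $\Gamma$ is bounded by a constant depending only on $n$.

**Proof.** Fix three non-collinear points $a^i$. Put $u(x):=\frac13\sum_i|x-a^i|$ and $u_0(x):=|x|-\frac13\sum_i|a^i|$. Then $u>u_0$, since equality would place all $a^i$ on the segment $[0,x]$.

Choose a ball $\mathbb B(x^\circ,3)$ that contains no $a^i$. By non-collinearity, there are positive constants with $\lambda I\preceq\nabla^2u\preceq\Lambda I$ and $u-u_0\ge\beta$ on this ball. Restricting $u$ to the segment $[x',x]$ shows that

$$u(x)-u(x')-\langle y',x-x'\rangle\ge\tfrac\lambda2\min\{1,|x-x'|^2\} \tag{10}$$

for $x\in\mathbb B(x^\circ,2)$, all $x'\in\mathbb R^n$ and $y'\in\partial u(x')$.

(i) Let $g:=u$ and $h:=\rho u$, so that each site both attracts and repels. The set $T:=(1-\rho)\nabla u(\mathbb B(x^\circ,1))$ has volume at least $\lambda^n\operatorname{vol}C$. Put $\theta^2:=(1-\rho)(\Lambda+2)/\lambda$. Choose $\rho_0$ so that $\theta\le1/4$ and $\lambda\theta^2/2<\beta$ for all $\rho\ge\rho_0$.

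Let $c=(1-\rho)\nabla u(\hat x)$ with $\hat x\in\mathbb B(x^\circ,1)$, and let $\sqrt{\varepsilon/(1-\rho)}\le r\le1$. By (9), on $\mathbb B(\hat x,r)$ we have

$$g-g_X\le(1-\rho)\big(\tfrac\Lambda2+1\big)r^2=\tfrac\lambda2\theta^2r^2<\beta .$$

So on this ball $g_X$ is attained by cuts rather than by $g_0$. By (10), each of its points lies within $\theta r$ of $X$.

Covering the shell $r/2\le|x-\hat x|\le r$ in this way takes at least $\theta^{-n}/2$ points $x'\in X$, all with $r/4\le|x'-\hat x|\le5r/4$. For $r=1,8^{-1},8^{-2},\dots$ these enlarged shells are disjoint. At least $\frac14\log_8(1/\varepsilon)$ of these radii are admissible, which proves (i).

(ii) Let $u_1$ be the sum of the Manhattan distances to two opposite corners of an axis-parallel cube containing $\mathbb B(x^\circ,3)$. Put $g:=u+u_1$ and $h:=u$. Then $C=[-2,2]^n$, and $f=u_1$ is minimal on the whole cube.

By (9), $g-g_X\le\varepsilon$ on $\mathbb B(x^\circ,2)$. Adding the convex function $u_1$ preserves both $g-g_0\ge\beta$ and (10). Thus, for $\varepsilon<\min\{\beta,\lambda/2\}$, the balls of radius $\sqrt{2\varepsilon/\lambda}$ about the points of $X$ cover $\mathbb B(x^\circ,2)$. □

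### 5.3. The Special Case of Polyhedral Gauges

Fix $n$ and a finite list of polyhedral gauges whose dual balls have integer vertices. Suppose that all gauges are taken from this list, and that all weights and coordinates are integers of absolute value at most $L$.

The function $(x,r)\mapsto r-h_k(x)-\langle c,x\rangle$ is concave, and $\operatorname{epi}g_k$ contains no line. So in step 1 we may take $x^k$ from a vertex of $\operatorname{epi}g_k$. In step 2 we take $y^k=\sum_m\overline w_mp^m$, where $p^m$ is a vertex of $\overline B_m^*$ that maximizes $\langle x^k-\overline a^m,\cdot\rangle$.

**Theorem 5.7.** *Under these assumptions, let $c$ be uniformly distributed on a Borel set $T\subseteq C$ of positive volume, and put $R:=\operatorname{vol}K/\operatorname{vol}T$. The implied constants below depend only on $n$ and the list of gauges.*

*(i) With $\varepsilon=0$, either variant almost surely returns an exact global minimizer. The root mean square of the number of iterations is $O(\sqrt R\,\log(ML))$. Iteration $k$ of the two-sided variant takes $O(M)+(k+2)^{O(1)}$ arithmetic operations.*

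*(ii) For $n=2$, the one-sided variant takes $O(R\,M\log^2(ML))$ arithmetic operations on average.*

**Proof.** (i) Call a rational number *short* if its numerator and denominator are bounded by $(ML)^{O(1)}$. The polytopes $K$ and $H$ are sums of boundedly many dilates of fixed polytopes. They therefore have boundedly many vertices and facets, all with short descriptions.

The cut at $x^k$ is $\langle y^k,\cdot\rangle-\sum_m\overline w_m\langle p^m,\overline a^m\rangle$. Its coefficients are short integers, uniformly in $k$. By Cramer's rule the coordinates of $x^k$ are short, and hence so are $g_k(x^k)$, $g(x^k)$ and $h(x^k)$. In the two-sided variant,

$$h_k(x^k)=\max\{\langle x^k,y\rangle-r\mid y\in H,\ r\ge-\underline r,\ r\ge\langle x^j,y\rangle-h(x^j)\ (j<k)\}.$$

This is a linear program in $n+1$ variables with short coefficients, so its value is short as well.

Consequently $\delta_k=0$ or $\delta_k>\varepsilon_0:=(ML)^{-d}$, with a constant $d$. The run with $\varepsilon=0$ is thus a run with $\varepsilon=\varepsilon_0$. If $\Gamma\le\varepsilon_0$, it stops at once. Otherwise Theorem 5.2 applies, with $\Gamma=O(ML^2)$.

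Evaluating $g$, $h$ and $y^k$ takes $O(M)$ operations. Step 1 is solved by enumerating the vertices of $\operatorname{epi}g_k$ and of the above linear program. In fixed dimension this is polynomial in $k$.

(ii) The polyhedron $\operatorname{epi}g_k\subseteq\mathbb R^3$ has $O(k+1)$ facets, edges and vertices, and can be intersected with a half-space in $O(k+1)$ operations. Evaluating $h$ at all its vertices takes $O(M(k+1))$ operations. A run of $k$ iterations therefore costs $O(Mk^2)$, and (i) bounds the mean of $k^2$. □

For $T=C$, a common gauge and fixed $\rho$, the planar problem is thus solved exactly in almost linear mean time, although its grid can have of the order of $M^2$ points.

## 6. Conclusion

The volume of a dual cell is, generically, the measure of the set of tilts for which the corresponding primal grid point is locally optimal. Repulsion translates these sets and makes them overlap, but leaves their total measure unchanged. For arbitrary gauges, the ratio $\operatorname{vol}K/\operatorname{vol}C$ bounds the mean number of local minimizers. Up to a factor depending on the dimension, its square root bounds the mean number of evaluations per binary digit of global accuracy. Both orders are attained.

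The bounds are averages over an $n$-dimensional perturbation. Example 4.3 and Theorem 5.6(ii) show that they fail for individual tilts. The constant $A_n$ has not been optimized.
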